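# k-NN Regression on Unknown Parametric Families: When Incomplete Observation Costs Only 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Known risk bounds for k-NN regression on distributions or curves, each seen through $n$ measurements, include the error of reconstructing one covariate. For densities on $\mathbb R^p$ this error is $n^{-2/(2+p)}$. We ask what incomplete observation really costs when the covariates come from a finite-parameter family that is hidden from the learner. On every analytic or quasianalytic family, however singular, the minimax risk from $m$ examples has order $m^{-2/(2+d)}+1/n$, where $d$ is the rank of the family. A single k-NN rule attains this rate without knowing the family and without reconstructing any covariate. Quasianalyticity is the exact condition: every other Denjoy–Carleman class contains a family on which no estimator attains the rate. We also compute the local doubling dimension of these families and relate it to Watanabe's learning coefficient.

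## 1 INTRODUCTION

In many regression problems a covariate is a distribution or a curve. The learner sees it only through a sample of size $n$, or through $n$ noisy values on a grid. The usual remedy is to reconstruct each covariate and regress on the reconstructions.

Reddi and Póczos [14] analyzed this approach for the k-nearest neighbor (k-NN) estimator. Suppose there are $m$ examples, the regression function is Lipschitz, and the law of the covariates has doubling dimension $d\ge3$. Their bound for Lipschitz densities on $\mathbb R^p$ then has order

$$m^{-2/(2+d)}+n^{-2/(2+p)}.$$

For Lipschitz curves the second term is $n^{-2/3}$. They also give bounds in terms of a local doubling dimension, assuming that balls have finite VC dimension.

Their experiments use Beta distributions and rotated Gaussians, which are finite-parameter families hidden from the estimator. The theory does not say what the local dimension of such a family is, or whether the reconstruction error is a real cost there. This leads to our question: *how regularly must a hidden family depend on its parameters for incomplete observation to cost only $1/n$, and which dimension then governs the rate?*

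It turns out that infinite differentiability is not enough and analyticity is. The dividing line is the Denjoy–Carleman condition for quasianalyticity.

**Main Contributions:** (i) We give a rule for choosing $k$ whose risk is $O(m^{-2/(2+d)}+1/n)$ on every quasianalytic family of densities or Lipschitz curves. It needs no identifiability, no VC assumption and no smoothness of the individual densities. (ii) We prove a matching lower bound for each such family, valid even for estimators that know the family. (iii) We compute the local doubling dimension at every point, singular points included, and show that the same rule adapts to it. (iv) We show that the rate is unattainable in every non-quasianalytic class. If the family is unknown, the loss can be polynomial once $p\ge4$.

## 2 RELATED WORK

The closest work is [14]. It builds on Kpotufe's analysis of k-NN with exact covariates [11] and on the kernel estimator of Póczos et al. [13]. Lin and Yao [12] treat noisy curves on a smooth manifold. In [12, 13, 14] the cost of incomplete observation is governed by a nonparametric reconstruction error.

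Methods based on kernel mean embeddings avoid reconstruction [16, 2]. Their rates assume that the regression function is regular with respect to the embedding. We assume only that it is Lipschitz in the original norm, which for densities is total variation.

We therefore need to compare a strong distance with a weak one. Vayer and Gribonval [18] obtain Hölder comparisons between Wasserstein and kernel distances. Cârstea [4] obtains Hölder stability for analytic inverse problems. A Hölder comparison would degrade both terms of our rate. Comparisons up to constants are known for finite location mixtures [6, 5], through calculations specific to those models.

Our comparison uses resolution of singularities [3]. Two steps are taken from Watanabe's singular learning theory [19]: dividing a function-valued map by the resolving monomial, and reading off volumes from monomials. We apply the first to pairs of parameters. Our choice of $k$ modifies the rules of [11, 14]. The lower bounds use standard testing arguments [17], Ingster's mixture method [10], and the passage from a random model to a fixed one used in [1].

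**Notation:** $B(P,r)$ is the closed ball of radius $r$ around $P$, and $V_P(r)=\mu(B(P,r))$. For a multi-index $\alpha$ we write $u^\alpha=\prod_j u_j^{\alpha_j}$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the model and on fixed parameters. They never depend on $m$, $n$, $\Delta$ or $r$.

## 3 PRELIMINARIES

The covariates lie in a separable real Banach space $(E,\|\cdot\|)$. The query $P_0$ and the training covariates $P_1,\dots,P_m$ are i.i.d. with law $\mu$. The responses are

$$Y_i=f(P_i)+\gamma_i,\qquad |f(P)-f(Q)|\le L\|P-Q\|.$$

The $\gamma_i$ are i.i.d., independent of everything else, with mean zero and variance $\sigma^2$. Every covariate, including the query, is observed incompletely. For a prediction $\hat f$ of $f(P_0)$, put

$$R(P)=\mathbb E\big[|\hat f-f(P_0)|^2\mid P_0=P\big],\qquad \bar R=\int R\,d\mu .$$

**Definition 1.** *(Denjoy–Carleman Class)* Let $M=(M_s)_{s\ge0}$ be a log-convex sequence with $1=M_0\le M_1$. A smooth map $F$ from an open set $U\subset\mathbb R^q$ to $E$ is of class $C^M$ if on each compact subset of $U$ there are constants $A,B$ such that

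$$\|\partial^\alpha F\|\le AB^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha .$$

The class is *quasianalytic* if

$$\sum_{s\ge1}\frac{M_{s-1}}{sM_s}=\infty. \tag{1}$$

The choice $M_s=1$ gives the real analytic maps. The choice $M_s=\log^s(e+s)$ also satisfies (1). The Gevrey classes $M_s=(s!)^a$ with $a>0$ do not.

**Definition 2.** *(Model)* Let $\Theta\subset\mathbb R^q$ be a compact convex polytope with nonempty interior. Let $F$ be a $C^M$ map on a convex open neighborhood of $\Theta$, not constant on $\Theta$. Let $\mu$ be the law of $F(\theta)$, where $\theta$ has a density on $\Theta$ bounded away from zero and infinity. We call $(F,\mu)$ a *$C^M$ model* and write $\mathcal P=F(\Theta)$. Its *rank* $d$ is the largest rank of the derivative of $F$ on $\Theta$.

The map $F$ need not be injective, and its rank may drop. Exponential families are analytic in $L_1$ on the interior of the natural parameter set, because their densities extend holomorphically in the parameter. Finite mixtures and analytic reparametrizations preserve this property. So the definition covers the families in both experiments of [14], and Gaussian mixtures whose components may merge or have zero weight.

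**Definition 3.** *(Local Doubling Dimension, after [11, 14])* The measure $\mu$ has local doubling dimension $s$ at $P$ if $V_P(r)\le C\epsilon^{-s}V_P(\epsilon r)$ for all $r>0$ and $0<\epsilon<1$.

An analytic model need not satisfy this with a constant uniform in $P$. For example, take $F(\theta)=(\theta^3-3\theta)v$ on $[-3,3]$. Segments of length $r$ on the two sides of $2v$ have masses of orders $\sqrt r$ and $r$.

We use two published results, both for quasianalytic $M$.

**Fact 1** ([3, Theorem 5.9]). *Let $g_1,\dots,g_l$ be real $C^M$ functions on a connected open set, none identically zero, and let $K$ be a compact subset. There is a proper smooth map $\pi$ from a manifold onto a neighborhood of $K$ with the following properties. It is a diffeomorphism between open sets of full measure. The set $\pi^{-1}(K)$ is covered by finitely many closed coordinate cubes centered at the origin. On a neighborhood of each cube, every $g_i\circ\pi$ and the Jacobian of $\pi$ is a monomial times a nowhere vanishing smooth function.*

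This is the cited theorem applied to $g_1\cdots g_l$. In a quasianalytic class, a factor of a monomial times a unit is locally of the same form.

**Fact 2** ([15]; [20, Chapter 5]). *The restrictions of $C^M$ functions to closed cubes generate an o-minimal structure. A bounded set of dimension at most $d$ that is definable in an o-minimal structure can be covered by $O(r^{-d})$ balls of radius $r\le1$.*

## 4 GENERAL FRAMEWORK FOR QUASIANALYTIC MODELS

We require an accurate estimate only of a blurred version of each covariate. Let $T$ be an injective bounded linear map from $E$ to a Hilbert space $H$. We assume that the measurements of $P_i$ yield a statistic $Z_i\in H$, that the pairs $(P_i,Z_i)$ are i.i.d., and that for a known $\Delta>0$,

$$\mathbb E\big[\exp\big(\|Z_i-TP_i\|_H^2/\Delta^2\big)\mid P_i=P\big]\le2\quad\text{for all }P\in\mathcal P. \tag{2}$$

Section 5 verifies (2) with $\Delta\asymp n^{-1/2}$. Our upper bounds also hold for an exact query, $Z_0=TP_0$.

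### 4.1 COMPARISON OF DISTANCES

The inverse of $T$ is typically unbounded. On a quasianalytic model, however, blurring changes distances by at most a constant factor.

**Lemma 1.** *For every quasianalytic model the following hold.*

*(a) For every injective bounded linear map $T$ from $E$ to a normed space, there is a constant $C$ such that $\|P-Q\|\le C\|TP-TQ\|$ for all $P,Q\in\mathcal P$.*

*(b) The same inequality holds for some bounded linear map $\Lambda:E\to\mathbb R^D$ with $D<\infty$.*

*(c) The set $\mathcal P$ can be covered by $Cr^{-d}$ balls of radius $r\le1$.*

*Proof.* Put $\Phi(\theta,\theta')=F(\theta)-F(\theta')$. Let $\Sigma$ be the set of unit vectors $\Phi/\|\Phi\|$ taken over the points of $\Theta^2$ where $\Phi\ne0$. We first show that $\Sigma$ has compact closure.

Since $E$ is separable, there is an injective bounded linear map $A:E\to\ell_2$. The function $g=\|A\Phi\|_{\ell_2}^2$ is not identically zero. It is of class $C^M$, by the Leibniz rule and the inequality $M_iM_j\le M_{i+j}$.

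Apply Fact 1 to $g$ with $K=\Theta^2$, and put $\Psi=\Phi\circ\pi$. Because $g\ge0$, the exponents of its monomial are even. So on each cube

$$\|A\Psi(u)\|_{\ell_2}=|u^\alpha|\,a(u),\qquad a\text{ continuous and positive}.$$

Suppose $\alpha_1\ge1$. Then $A\Psi$ vanishes on $\{u_1=0\}$, and by injectivity so does $\Psi$. Hence $\Psi=u_1\Psi_1$, where

$$\Psi_1(u)=\int_0^1\partial_1\Psi(tu_1,u_2,\dots,u_{2q})\,dt$$

is a smooth $E$-valued map. By continuity, $\Psi_1$ satisfies the same identity as $\Psi$ with $\alpha_1$ lowered by one.

After $|\alpha|$ such divisions we obtain $\Psi=u^\alpha\Psi_*$, where $\Psi_*$ is smooth and $\|A\Psi_*\|_{\ell_2}=a>0$. Thus $\Sigma$ lies in the union of the images of finitely many compact cubes under the continuous maps $\pm\Psi_*/\|\Psi_*\|$. This proves the claim.

For (a), the function $v\mapsto\|Tv\|$ is continuous and positive on the compact set $\overline\Sigma$, so it has a positive minimum.

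For (b), take a $\frac12$-net $v_1,\dots,v_D$ of $\Sigma$ and norm-one functionals $\lambda_j$ with $\lambda_j(v_j)=1$. Then $\max_j\lambda_j\ge\frac12$ on $\Sigma$, and $\Lambda=(\lambda_1,\dots,\lambda_D)$ works.

For (c), the set $\Lambda F(\Theta)$ is bounded and definable. If its dimension exceeded $d$, some coordinate projection of it to $\mathbb R^{d+1}$ would have nonempty interior. That contradicts Sard's theorem, since the rank of $F$ on $\Theta$ is at most $d$. Now use Fact 2 and (b). □

### 4.2 LOCAL INTRINSIC DIMENSION

**Theorem 1.** *(Local Dimension) For every point $P\in\mathcal P$ of a quasianalytic model, there are a rational $d_P\in(0,q]$ and an integer $\kappa_P\ge1$ such that*

$$V_P(r)\asymp r^{d_P}\log^{\kappa_P-1}(1/r),\qquad 0<r\le\tfrac12, \tag{3}$$

*with constants depending on $P$. Moreover, $d_P$ is the smallest local doubling dimension of $\mu$ at $P$.*

*Proof.* Since $F$ is Lipschitz and $\Theta$ is a convex body, $V_P(r)\ge cr^q$ for $r\le1$.

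Let $g=\|T(F-P)\|_H^2$. By Lemma 1(a), it suffices to prove (3) for the volume of $\{\theta\in\Theta:g(\theta)\le r^2\}$. Apply Fact 1 to $g$ and to the affine functions that define $\Theta$. After composition with $\pi$, each of these affine functions has constant sign on every open orthant of a cube. So $\pi^{-1}(\Theta)$ meets each cube in a union of orthants, up to a null set.

Up to constant factors and constant rescalings of $r$, the volume is therefore bounded above and below by a finite sum of integrals

$$\int_{[0,1]^q}\mathbf 1\{u^\alpha\le r\}\,u^\beta\,du .$$

Terms with $\alpha=0$ vanish for small $r$. At least one other term is present, because $V_P(r)>0$.

In such a term, substitute $u_j=e^{-x_j}$. The integral becomes a constant times $\mathbb P(X\ge\log(1/r))$. Here $X$ is a sum of independent exponential variables with rates $(\beta_j+1)/\alpha_j$, over the indices with $\alpha_j>0$.

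If the smallest rate is $\ell$ and it occurs $\kappa$ times, then $\mathbb P(X\ge t)\asymp t^{\kappa-1}e^{-\ell t}$ for large $t$. Indeed, those $\kappa$ terms form a Gamma variable with this tail, and the sum of the others has a finite exponential moment of order $\ell$. The dominant integral gives (3), and $V_P(r)\ge cr^q$ gives $d_P\le q$.

For $r\le\frac12$, (3) yields $V_P(r)\le C\epsilon^{-d_P}V_P(\epsilon r)$. For larger $r$, use $V_P(r)\le1\le CV_P(\frac12)$. Letting $\epsilon\to0$ with $r=\frac12$ excludes every smaller exponent. □

For densities, Watanabe's learning coefficient $\lambda$ at $P$ and its multiplicity $\kappa$ are characterized [19] by

$$\mu\{Q:\mathrm{KL}(P\|Q)\le t\}\asymp t^\lambda\log^{\kappa-1}(1/t).$$

**Corollary 1.** *Let $E=L_1$ and let $\mathcal P$ consist of densities. Suppose they are all bounded below by an integrable function $w>0$, and that $F$ is quasianalytic for the norm $(\int v^2/w)^{1/2}$. Then $d_P=2\lambda$ and $\kappa_P=\kappa$.*

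*Proof.* The weighted space embeds boundedly in $L_1$. Pinsker's inequality and Lemma 1(a), applied to this embedding, give

$$\tfrac12\|P-Q\|_1^2\le \mathrm{KL}(P\|Q)\le\int\frac{(P-Q)^2}{w}\le C\|P-Q\|_1^2 .\qquad\square$$

The hypothesis holds for finite Gaussian location mixtures with bounded means. As an example, take $(1-a)N(0,1)+aN(b,1)$ with $(a,b)\in[0,1]\times[-1,1]$. This model has rank $2$. The distance to $P=N(0,1)$ is of order $|ab|$, so $d_P=1$ and $\kappa_P=2$.

### 4.3 SELECTION OF k

A distant covariate can become a neighbor because its measurement error is unusually large. A union bound over all $m$ errors would cost a factor $\log m$. The last term of the following criterion accounts for this selection effect more precisely.

> **Algorithm 1** Penalized Selection of $k$
>
> 1. Sort the distances $\|Z_i-Z_0\|_H$, $1\le i\le m$, as $\hat r_1\le\dots\le\hat r_m$, breaking ties by index. Let $\mathcal J_k$ contain the indices of the first $k$.
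> 2. Let $\hat k$ be the smallest minimizer of $\ 1/k+\hat r_k^2+\Delta^2\log(m/k)$.
> 3. Return $\hat f=\hat k^{-1}\sum_{i\in\mathcal J_{\hat k}}Y_i$.

The next result holds for an arbitrary $\mu$. Define

$$W_P(r)=\mu\{Q:\|TQ-TP\|_H\le r\},\qquad G_P=\int e^{-\|TQ-TP\|_H^2/(6\Delta^2)}\,d\mu(Q).$$

**Theorem 2.** *(Oracle Inequality) Assume (2). Suppose that $\mu$ is carried by a set $\mathcal P$ on which $\|TP-TQ\|_H\le\nu$ and $|f(P)-f(Q)|\le L'\|TP-TQ\|_H$. Then for all $P\in\mathcal P$ and $r>0$ with $W_P(r)>0$, Algorithm 1 satisfies*

$$R(P)\le C\left(\frac1{mW_P(r)}+r^2+\Delta^2\log\Big(e+\frac{G_P}{W_P(r)}\Big)\right),$$

*where $C$ depends only on $\sigma$, $L'$ and $\nu$.*

*Proof.* Write $W=W_P(r)$, $t_i=\|TP_i-TP\|_H$ and $e_i=\|Z_i-TP_i\|_H$. Put

$$S=\sum_{i=1}^m\exp\frac{e_i^2-t_i^2/6}{\Delta^2}.$$

By (2), $\mathbb E S\le2mG_P$ and $\mathbb E e_0^2\le\Delta^2$.

For $i\in\mathcal J_k$ we have $t_i\le e_i+\hat r_k+e_0$. Therefore

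$$t_i^2/6\le\hat r_k^2+e_0^2+(e_i^2-t_i^2/6).$$

Average over $\mathcal J_k$ and apply Jensen's inequality to the last bracket. This gives, for all $k$ simultaneously,

$$0\le\frac1{6k}\sum_{i\in\mathcal J_k}t_i^2\le b_k:=\hat r_k^2+e_0^2+\Delta^2\log(S/k).$$

The quantity $1/k+b_k$ differs from the criterion of Algorithm 1 by a term that does not depend on $k$. Conditionally on all the pairs $(P_i,Z_i)$, the mean squared error is thus at most

$$\underbrace{\sigma^2/\hat k}_{\text{Variance}}+\underbrace{6L'^2b_{\hat k}}_{\text{Bias}}\le C\min_k\,(1/k+b_k). \tag{4}$$

It is also at most $\sigma^2+L'^2\nu^2$.

Let $N$ count the indices $i\ge1$ with $t_i\le r$ and $e_i\le2\Delta$. By (2) and Markov's inequality, $N$ is binomial with mean at least $mW/2$. Chebyshev's inequality gives $\mathbb P(N<mW/4)\le8/(mW)$. So this event contributes at most $C/(mW)$ to the risk.

Outside this event, $N\ge1$ and $\hat r_N\le r+2\Delta+e_0$. Hence

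$$\frac1N+b_N\le\frac4{mW}+3r^2+12\Delta^2+4e_0^2+\Delta^2\log\Big(1+\frac{4S}{mW}\Big).$$

Take $k=N$ in (4), take expectations, and use the concavity of the logarithm. □

### 4.4 ADAPTIVE CONVERGENCE RATES

For $m\ge2$ put $r_m(P)=(m\log^{\kappa_P-1}m)^{-1/(2+d_P)}$. By (3),

$$m\,r_m(P)^2\,V_P(r_m(P))\asymp1. \tag{5}$$

**Theorem 3.** *(Convergence Rates) On a quasianalytic model satisfying (2), Algorithm 1 achieves*

$$\bar R\le C\big(m^{-2/(2+d)}+\Delta^2\big),\qquad R(P)\le C_P\big(r_m(P)^2+\Delta^2\big)\quad\text{for every }P\in\mathcal P,$$

*uniformly over $L$-Lipschitz $f$. The first bound holds with the same constant for every probability measure $\mu$ on $\mathcal P$.*

*Proof.* By Lemma 1(a), Theorem 2 applies with $L'=CL$. The risk is bounded, so we may assume $\Delta\le1$.

For the first bound take $r=\max(m^{-1/(2+d)},\Delta)$, and measure distances in $\mathcal P$ by $\|TP-TQ\|_H$. Partition $\mathcal P$ into the Voronoi cells $A_1,\dots,A_J$ of a maximal $r/2$-separated set. Lemma 1(c) gives $J\le Cr^{-d}$.

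Each cell has diameter at most $r$, so $W_P(r)\ge\mu(A_j)$ for $P\in A_j$. As in the usual covering argument [8], this gives

$$\int\frac{d\mu(P)}{W_P(r)}\le Cr^{-d}.$$

By Fubini's theorem and $\Delta\le r$, it also gives

$$\int\frac{G_P}{W_P(r)}\,d\mu(P)\le\sup_{Q\in\mathcal P}\sum_{j=1}^J e^{-\operatorname{dist}(Q,A_j)^2/(6r^2)}.$$

By Lemma 1(a,b), $\mathcal P$ is bi-Lipschitz equivalent to a subset of $\mathbb R^D$. So at most $C(1+s)^D$ cells lie within distance $sr$ of $Q$, and the last sum is bounded by a constant. Now integrate Theorem 2, using $\log(e+x)\le1+x$.

For the second bound take $r=\max(r_m(P),\Delta)$. Lemma 1(a) and Theorem 1 show that $W_P\asymp V_P$ and that

$$G_P\le\sum_{s\ge0}e^{-s^2/6}\,W_P((s+1)r)\le C_PW_P(r).$$

Finally, $1/(mW_P(r))\le C_P\,r_m(P)^2$ by (5). □

## 5 APPLICATIONS

We now verify (2) in the two settings of [14].

### 5.1 DISTRIBUTION REGRESSION

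Let $E=L_1(\mathbb R^p)$ and let $\mathcal P$ consist of densities. For each $i$ we observe an i.i.d. sample $X_{i1},\dots,X_{in}\sim P_i$.

Fix a Gaussian density $\varphi$. Its bandwidth is arbitrary and *does not shrink with $n$*. Take $H=L_2(\mathbb R^p)$ and

$$TP=\varphi*P,\qquad Z_i=\frac1n\sum_{j=1}^n\varphi(\cdot-X_{ij}).$$

The map $T$ is bounded by Young's inequality. It is injective because the Fourier transform of $\varphi$ has no zeros.

**Bound $\Delta$:** The error $e_i=\|Z_i-TP_i\|_2$ has conditional mean at most $\|\varphi\|_2/\sqrt n$. Changing one observation changes it by at most $2\|\varphi\|_2/n$. By McDiarmid's inequality, $e_i\le(1+\tau)\|\varphi\|_2/\sqrt n$, where $\tau\ge0$ and $\mathbb P(\tau>t\mid P_i)\le e^{-t^2/2}$.

With $\Delta=4\|\varphi\|_2/\sqrt n$, the left side of (2) is at most $\mathbb E[e^{(1+\tau^2)/8}\mid P_i]\le\frac43e^{1/8}<2$. Theorem 3 now gives the following.

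**Theorem 4.** *On every quasianalytic model of densities, Algorithm 1 satisfies*

$$\bar R\le C\big(m^{-2/(2+d)}+n^{-1}\big),\qquad R(P)\le C_P\big(r_m(P)^2+n^{-1}\big). \tag{6}$$

The ambient dimension $p$ has disappeared from the exponents. The rate for exact covariates is reached once $n\asymp m^{2/(2+d)}$, whereas the bound of [14] needs $n\asymp m^{(2+p)/(2+d)}$. In the example after Corollary 1, the risk at $N(0,1)$ is $O((m\log m)^{-2/3}+1/n)$.

### 5.2 FUNCTION REGRESSION

Let $E=H=L_2[0,1]$ and let $\mathcal P$ consist of 1-Lipschitz curves. We observe $P_i(j/n)+\zeta_{ij}$ for $1\le j\le n$, with independent errors $\zeta_{ij}\sim N(0,\tilde\sigma^2)$ and $\tilde\sigma>0$.

Take $(TP)(t)=\int_0^tP$. Let $Z_i$ be the image under $T$ of the step function that equals the $j$th observation on $((j-1)/n,j/n]$.

**Bound $\Delta$:** The difference $Z_i-TP_i$ is the sum of a bias of norm at most $1/n$ and a centered Gaussian element $\xi$ with $\mathbb E\|\xi\|_2^2\le\tilde\sigma^2/n$. Diagonalizing the covariance of $\xi$ and using Jensen's inequality gives

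$$\mathbb E\exp\frac{n\|\xi\|_2^2}{8\tilde\sigma^2}\le\sqrt{4/3}.$$

So (2) holds with $\Delta^2=16(1+\tilde\sigma^2)/n$, and Theorem 3 applies again.

**Theorem 5.** *On every quasianalytic model of 1-Lipschitz curves, Algorithm 1 satisfies (6).*

## 6 LOWER BOUNDS

We use the following standard facts [17]. For two laws $\mathbb Q_0,\mathbb Q_1$ with targets $y_0,y_1$, every estimator satisfies

$$\mathbb E_0(\hat f-y_0)^2+\mathbb E_1(\hat f-y_1)^2\ge\tfrac12(1-\mathrm{TV})(y_0-y_1)^2 . \tag{7}$$

Also, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. For samples of size $n$ from densities $P$ and $Q$, we have $\mathrm{TV}^2\le n\int(\sqrt P-\sqrt Q)^2$.

### 6.1 OPTIMALITY ON EVERY MODEL

**Lemma 2.** *In a model of densities, suppose that $B(\theta^*,3\delta)\subset\Theta$. Then for all $\theta\in B(\theta^*,\delta)$, unit vectors $z$ and $0\le h\le\delta$,*

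$$\int\Big(\sqrt{F(\theta+hz)}-\sqrt{F(\theta)}\Big)^2\le Ch^2 .$$

*Proof.* See Appendix A. □

**Theorem 6.** *Let $\gamma_i\sim N(0,\sigma^2)$ with $\sigma>0$, and let $L>0$. On every quasianalytic model in either application,*

$$\inf_{\hat f}\sup_f\bar R\ge c\big(m^{-2/(2+d)}+n^{-1}\big),\qquad\inf_{\hat f}\sup_fR(P)\ge c_P\,r_m(P)^2 .$$

*The suprema are over $L$-Lipschitz $f$, and the estimators may know $F$ and $\mu$.*

*Proof.* Choose an interior point $\theta^*$ of $\Theta$ at which $F$ has rank $d$. By the Hahn–Banach theorem, there is a bounded linear map $\Lambda_0:E\to\mathbb R^d$ such that $\Lambda_0F$ is a submersion at $\theta^*$. The law $\mu'$ of $\Lambda_0P_0$ then dominates a multiple of Lebesgue measure on some cube.

*The term in $m$.* Reveal $P_0,\dots,P_m$ to the estimator. Divide the cube into $J\asymp r^{-d}$ open cubes of side $r\asymp m^{-1/(2+d)}$. At least half of them have $\mu'$-mass at most $2/J$. Call these $I_j$, and put

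$$f_\omega(Q)=c\sum_j\omega_j\operatorname{dist}(\Lambda_0Q,\mathbb R^d\setminus I_j),\qquad\omega_j\in\{0,1\}.$$

For small $c$ these functions are $L$-Lipschitz. The summands have disjoint supports, and each has squared $L_2(\mu)$ norm at least $cr^{d+2}$. Changing one bit changes the law of the data by a KL divergence of at most $Cmr^2/J\le C$. Assouad's lemma [17, Theorem 2.12] gives a risk of at least $cJr^{d+2}\asymp r^2$.

*The term in $n$.* Let $f$ be a small multiple of the first coordinate of $\Lambda_0$. Choose a unit vector $z$ and a ball $B(\theta^*,3\delta)\subset\Theta$ on which $\partial_z(f\circ F)\ge c$. Put $h=c_0/\sqrt n$ with $c_0\le\delta$ small.

For $\theta\in B(\theta^*,\delta)$, compare the queries $F(\theta)$ and $F(\theta+hz)$. Their targets differ by at least $ch$, and the training data have the same law in both cases.

For densities, Lemma 2 gives $\mathrm{TV}\le\frac12$. For curves, the difference $v$ of the two queries is 2-Lipschitz and $\|v\|_2\le Ch$. Hence

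$$\sum_{j=1}^n v(j/n)^2\le2n\|v\|_2^2+8/n\le C,$$

so the KL divergence is bounded. In both cases (7) gives $R(F(\theta))+R(F(\theta+hz))\ge c/n$. Integrate this over $B(\theta^*,\delta)$.

*The pointwise bound.* Compare $f=0$ with $f(Q)=L(r_m(P)-\|Q-P\|)_+$. By (5) the KL divergence is bounded, and (7) applies. □

So on each quasianalytic model, Algorithm 1 is within a constant factor of the best estimator designed for that model. Its pointwise rate is optimal too, including the logarithm, whenever $n\ge r_m(P)^{-2}$.

### 6.2 NECESSITY OF QUASIANALYTICITY

When (1) fails, the class contains bump functions. A family can then make infinitely many small excursions in unrelated directions.

**Lemma 3.** *Suppose (1) fails. For every interval $I\subset[0,1]$ of positive length there is a smooth function $b_I:\mathbb R\to[0,1]$, supported in the interior of $I$ and equal to $1$ on its middle half, such that*

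$$|b_I^{(s)}|\le A(|I|)\,2^ss!\,M_s\quad\text{for all }s\ge0 .$$

*Here $A(|I|)\ge1$ depends only on $M$ and the length of $I$. Intervals of equal length carry translates of the same function.*

*Proof.* See Appendix B. □

Write $\mathbf 1$ for the constant function one on $[0,1]^p$, with $p=1$ in the case of curves.

**Theorem 7.** *Suppose (1) fails, and let $f(Q)=\|Q-\mathbf 1\|$. The following hold with one-parameter $C^M$ models whose members are 1-Lipschitz on $[0,1]^p$.*

*(a) In either application there is a model for which*

$$\limsup_{n\to\infty}\ n\,\inf_m\inf_{\hat f}\bar R=\infty,$$

*even though the estimator may know $F$, $\mu$ and $f$.*

*(b) In distribution regression, fix sequences $m=m(n)\ge1$ and $\delta_n\downarrow0$, and any sequence of estimators. There is a model on which*

$$\bar R\ge\delta_n\,(mn^2)^{-2/(p+4)}\quad\text{for infinitely many }n.$$

*Proof.* Let $\theta$ be uniform on $[0,1]$, and write $P_i=F(\theta_i)$. For $j\ge1$ let $I_j=(2^{-j},2^{1-j}]$. Cut the right half of $I_j$ into $J_j$ equal intervals $I_{jl}$, and put

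$$F(\theta)=\mathbf 1+\sum_{j\ge1}\sum_{l=1}^{J_j}b_{I_{jl}}(\theta)\,v_{jl}.$$

The functions $v_{jl}$ will be 1-Lipschitz, have integral zero, and satisfy

$$\|v_{jl}\|_\infty\le\eta_j:=2^{-j}/A(|I_{j1}|).$$

The $s$th derivative of the $j$th inner sum is then bounded by $2^{-j}2^ss!M_s$, so $F$ is of class $C^M$. At most one term is nonzero at any $\theta$, so every $F(\theta)$ is a 1-Lipschitz density. Since $\eta_j$ depends only on $j$ and $J_j$, we may choose a sample size $n_j$ afterwards. We take the $n_j$ increasing.

For a fixed $j$, let $\mathcal E_0$ be the event that $\theta_0$ lies in the left half of $I_j$. Let $\mathcal E_1$ be the event that it lies in the middle half of some $I_{jl}$. Both events have probability at least $2^{-j-2}$. On $\mathcal E_0$ the query is $\mathbf 1$. On $\mathcal E_1$ it is $\mathbf 1+v_{jl}$ with $l$ uniform.

*Part (a).* For densities take

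$$J_j=\lceil e^{j2^j}\rceil,\qquad\epsilon_j^2=\frac{\log J_j}{n_j},\qquad v_{jl}(x)=\epsilon_j\cos(2\pi lx_1).$$

Choose $n_j>2J_j$ so large that $\epsilon_j\le\eta_j$ and $2\pi J_j\epsilon_j\le1$. By orthogonality, the law of the query sample given $\mathcal E_1$, relative to its law given $\mathcal E_0$, has

$$\chi^2=J_j^{-1}\big((1+\epsilon_j^2/2)^{n_j}-1\big)\le J_j^{-1/2}\le1 .$$

For curves take $\epsilon_j^2=\tilde\sigma^2\log J_j/n_j$ instead. The cosines are orthogonal on the grid, so

$$\chi^2=J_j^{-1}\big(e^{n_j\epsilon_j^2/(2\tilde\sigma^2)}-1\big)\le1 .$$

The target is $0$ on $\mathcal E_0$ and a fixed positive multiple of $\epsilon_j$ on $\mathcal E_1$. The training data are independent of the query. Thus (7) gives $\bar R\ge c2^{-j}\epsilon_j^2\ge cj/n_j$ at $n=n_j$, for every $m$.

*Part (b).* Fix a nonzero 1-Lipschitz function $\psi$ on $\mathbb R^p$, supported in $[0,1]^p$, with $|\psi|\le1$ and $\int\psi=0$. For block $j$, write $n=n_j$ and $m=m(n_j)$, and define $h$ by

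$$1/h=\big\lceil(4(m+1)n^2)^{1/(p+4)}\big\rceil .$$

Choose $n_j$ so large that $h\le\eta_j$ and $\delta_{n_j}\le2^{-j}/j$. Take $J_j=2$ and $v_{j1}=-v_{j2}=v$, where

$$v(x)=h\sum_y\omega_{jy}\,\psi\big((x-y)/h\big).$$

Here $y$ runs over the lower corners of the $h^{-p}$ grid cells of side $h$, and all the $\omega_{jy}$ are independent random signs. The norm $\|v\|_1=h\|\psi\|_1$ does not depend on the signs.

Fix $j$. Let $\tilde\theta_i$ be obtained from $\theta_i$ by translating $I_{j2}$ onto $I_{j1}$ and leaving other points fixed. Condition on $(\tilde\theta_i,\gamma_i)_{i\ge1}$ and on the signs of all other blocks. This fixes the responses. Samples with $\tilde\theta_i\notin I_{j1}$ are then independent of the remaining data and can be ignored.

Each remaining sample is drawn from $\mathbf 1\pm a_iv$, with a fixed $a_i\in[0,1]$ and an independent fair sign. The query sample has the same form, with $a_0=s$ on $\mathcal E_s$.

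Let $\mathbb Q_s$ be the joint law of these samples given $\mathcal E_s$, averaged over the signs of block $j$. Let $\mathbb Q_*$ be their law when all of them are uniform. If $v'$ is an independent copy of $v$ and $X=\int vv'$, then

$$1+\chi^2(\mathbb Q_s\|\mathbb Q_*)=\mathbb E\prod_i\frac{(1+a_i^2X)^n+(1-a_i^2X)^n}2\le\mathbb E\cosh^{m+1}(nX)\le\mathbb E\,e^{(m+1)n^2X^2/2}.$$

The variable $X$ is $h^2\|\psi\|_2^2$ times an average of $h^{-p}$ independent signs. It is therefore sub-Gaussian with variance proxy $h^{p+4}$, and the last expectation is at most

$$\big(1-(m+1)n^2h^{p+4}\big)^{-1/2}\le\sqrt{4/3}<5/4 .$$

So each $\mathbb Q_s$ is within $\frac14$ of $\mathbb Q_*$ in total variation, and $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\frac12$.

Now remove the conditioning. For a full sign array $\omega$, define

$$\beta_j(\omega)=\frac12\sum_{s=0}^1\mathbb P_\omega\Big(|\hat f-f(P_0)|\ge\tfrac12h\|\psi\|_1\ \Big|\ \mathcal E_s\Big)\in[0,1].$$

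The total variation bound gives $\mathbb E\beta_j\ge\frac14$. By the reverse Fatou lemma, some $\omega$ satisfies $\limsup_j\beta_j(\omega)\ge\frac14$. For this model and infinitely many $j$,

$$\bar R\ge c2^{-j}h^2\ge cj\,\delta_{n_j}(mn_j^2)^{-2/(p+4)} .$$

Since $cj\ge1$ for large $j$, this proves (b). □

For example, take $m=\lceil n^{3/2}\rceil$. On every quasianalytic one-parameter model, the risk of Algorithm 1 is $O(1/n)$. In any other class, no estimator achieves $O(n^{-a})$ on all one-parameter models when $a>7/(p+4)$.

Theorems 4, 5 and 7(a) together answer our question.

**Corollary 2.** *(Dichotomy) In either application, the following are equivalent.*

1. *The class $C^M$ is quasianalytic.*
2. *On every $C^M$ model, some estimator has $\sup_f\bar R=O(m^{-2/(2+d)}+1/n)$.*
3. *On every $C^M$ model, Algorithm 1 has $\sup_f\bar R=O(m^{-2/(2+d)}+1/n)$.*

## 7 CONCLUSION

On a hidden quasianalytic family, incomplete observation costs exactly order $1/n$. A k-NN rule attains this by comparing blurred covariates, and it adapts to the local dimension at every point. Among Denjoy–Carleman classes, only the quasianalytic ones allow this rate.

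The results have three limitations. The constants depend on the model, and our proof does not make them explicit. The constant in Lemma 1(a) is already large for a segment $\mathbf 1+\theta v$ with rapidly oscillating $v$. Second, the local bounds hold in expectation at each query, not simultaneously over all queries. Third, we have not shown that the exponent in Theorem 7(b) is attained. Explicit constants for specific families, such as Gaussian location-scale mixtures, would be a useful next step.

## References

[1] A. Antos, L. Györfi, and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, 83, 2000.

[2] F. Bachoc, L. Béthune, A. González-Sanz, and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.

[3] E. Bierstone and P. D. Milman. Resolution of singularities in Denjoy–Carleman classes. *Selecta Mathematica*, 10, 2004.

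[4] C. I. Cârstea. Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354, 2026.

[5] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 2023.

[6] E. Gassiat and R. van Handel. The local geometry of finite mixtures. *Transactions of the AMS*, 366, 2014.

[7] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

[8] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

[10] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] S. Kpotufe. k-NN regression adapts to local intrinsic dimension. In *NIPS*, 2011.

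[12] Z. Lin and F. Yao. Functional regression on the manifold with contamination. *Biometrika*, 108, 2021.

[13] B. Póczos, A. Rinaldo, A. Singh, and L. Wasserman. Distribution-free distribution regression. In *AISTATS*, 2013.

[14] S. J. Reddi and B. Póczos. k-NN regression on functional data with incomplete observations. In *UAI*, 2014.

[15] J.-P. Rolin, P. Speissegger, and A. J. Wilkie. Quasianalytic Denjoy–Carleman classes and o-minimality. *Journal of the AMS*, 16, 2003.

[16] Z. Szabó, B. Sriperumbudur, B. Póczos, and A. Gretton. Learning theory for distribution regression. *JMLR*, 17, 2016.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*, 24, 2023.

[19] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

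[20] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## APPENDIX

### A PROOF OF LEMMA 2

We use Glaeser's argument [7]. Put $g_t=F(\theta+tz)$ for $|t|\le2\delta$. Write Taylor's formula in $L_1$ at $t=0$, with an integral remainder involving a jointly measurable version of $\partial_t^3g_t$.

By Fubini's theorem, this formula defines a version of $g$ for which $t\mapsto g_t(x)$ is $C^2$ for almost every $x$. It also shows that

$$\Gamma(x)=\sup_{|t|\le2\delta}\Big(|\partial_t^2g_t(x)|+\delta^{-2}|g_t(x)|\Big)$$

satisfies $\int\Gamma\le C$, uniformly in $\theta$ and $z$. For almost every $x$, this version is nonnegative at all rational $t$, and hence at all $t$.

Fix such an $x$ and $|t|\le\delta$. If $g_t(x)>0$, put $s=\sqrt{g_t/\Gamma}\le\delta$. Then

$$0\le g_{t\pm s}\le g_t\pm s\,\partial_tg_t+\Gamma s^2/2,$$

so $|\partial_tg_t|\le\frac32\sqrt{\Gamma g_t}$. If $g_t(x)=0$, the derivative vanishes and the same bound holds.

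Hence $t\mapsto\sqrt{g_t(x)}$ is $\sqrt{\Gamma(x)}$-Lipschitz on $[-\delta,\delta]$. Squaring and integrating over $x$ proves the lemma. □

### B PROOF OF LEMMA 3

We use [9, Theorem 1.3.5]. If $a_0\ge a_1\ge\dots>0$ has finite sum $a$, there is a smooth probability density $u$, supported in an interval of length $a$, with $|u^{(s)}|\le2^s/(a_0\cdots a_s)$ for all $s$.

Take $a_0=\delta$ and $a_s=\min\{\delta,\,M_{s-1}/(sM_s)\}$ for $s\ge1$. This sequence is nonincreasing by log-convexity. Since (1) fails, its sum tends to zero with $\delta$. Choose $\delta$ so that $a<|I|/8$.

Only finitely many $a_s$ differ from $M_{s-1}/(sM_s)$. Therefore $1/(a_0\cdots a_s)\le A\,s!M_s$ for all $s$, with $A\ge1$ depending only on $\delta$ and $M$.

Center the support of $u$ at the origin, and convolve $u$ with the indicator of the middle three quarters of $I$. The result has all the required properties. □
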